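# The Exact Cost of Limited Memory in Streaming PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline principal component analysis (PCA) starts to find a spike of strength $\theta$ in dimension $d$ at $d/\theta^2$ samples. Known one-pass methods with small memory need logarithmically more. We determine the exact requirement for all one-pass algorithms with $s$ bits of memory, from nearly linear to quadratic $s$. The threshold is $(d/\theta^2)\,[\ln(d^2/s)+O(\ln\ln d)]$ samples. Past it, the minimax risk is asymptotically that of offline PCA on the remaining samples alone. The results extend to clients that take turns and have different spike strengths, where the schedule enters the threshold through a single term. Our algorithm accumulates updates over windows and amplifies them. Our converse shows that no use of memory amplifies information faster, including the constant in the exponent.

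## 1 Introduction

We study the estimation of an unknown unit vector $v\in\mathbb R^d$ from independent samples

$$x_i\sim\mathcal N(0,\;I_d+\theta_i vv^\top),\qquad i=1,\dots,n. \tag{1}$$

The loss of a unit vector $\hat v$ is $1-\langle\hat v,v\rangle^2$. The standard spiked covariance model has $\theta_i\equiv\theta$. We also let the stream come from clients that take turns, each with its own strength.

**Limited Memory.** The top sample eigenvector correlates with $v$ once $n$ exceeds $d/\theta^2$ [1, 2]. Storing the sample covariance takes $d^2$ numbers. Oja's algorithm [3] and the block power method [4, 5] store $O(d)$ numbers, but their guarantees require at least order $d\ln d$ samples [4–7]. Dey [8] recently showed that Oja's algorithm has a phase transition on this scale.

**Open Problem.** These results concern particular update rules. A different rule, or a memory of $d^{3/2}$ bits, might move the transition or remove it. This leaves two questions:

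*1. Where exactly is the transition for the best algorithm with $s$ bits of memory?*

*2. What is the smallest risk achievable after the transition?*

**Table 1.** Results for $\theta_i\equiv\theta$. Risks are first-order asymptotics well past the threshold.

| Method | Memory | Threshold | Risk |
|---|---|---|---|
| Offline PCA [1, 2] | $\tilde O(d^2)$ | $d/\theta^2$ | $\frac{(1+\theta)d}{\theta^2n}$ |
| Oja's algorithm [8] | $\tilde O(d)$ | order $d\ln d$ | depends on the step size |
| **Best one-pass algorithm** (Cor. 3.3) | $s$ bits | $n^*=\frac d{\theta^2}\ln\frac{d^2}s$, up to $O(d\ln\ln d)$ | $\frac{(1+\theta)d}{\theta^2(n-n^*)}$ |

**Our Contributions.** We answer both questions. Our algorithm resembles that of Wang and Ji [9], whose federated learning setting suggested our client model. They accumulate updates over a window and amplify the sum, and they confine the effect of client participation to one term. We use windows in both the algorithm and the converse.

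- We show that $s$ bits retain about $s/d$ nats on $v$, and that a window $W$ can multiply this by at most about $1+\sum_{i\in W}\theta_i^2/d$.
- We give a subspace iteration with amplified updates that attains both limits.
- We derive the threshold and the minimax risk with exact constants, as well as the best order of the clients.

**Related Work.** Block updates and extra starting columns are standard [4, 5], so the main novelty here is the converse. Lower bounds at the scale $d\ln d$ are known for online SGD [10]. Memory–sample trade-offs for general algorithms are known for tensor PCA, sparse PCA and non-Gaussian component analysis [11–13]. There is also a memorization bound for rank-one PCA [14]. Space bounds for the empirical top eigenvector in adversarial and random order appear in [15, 16]. To our knowledge, none of these locates the transition in (1) for general algorithms.

Simchowitz et al. [17] bound the growth of information step by step for matrix–vector queries. Our recursion is similar in spirit, but allows arbitrary messages. Lemma A.2 adapts F.-Y. Wang's passage from a Harnack inequality to hyperboundedness [18]. Our use of Fisher information follows Efroimovich's inequality, as developed in [19].

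## 2 Subspace Iteration with Amplified Updates

Define

$$\kappa_i=\frac{\theta_i}{1+\theta_i},\qquad \Lambda_i=\frac1d\sum_{j\le i}\theta_j^2,\qquad \Lambda=\Lambda_n,\qquad L=\ln\frac{d^2}s,\qquad \ell=\ln\ln d .$$

We call $\Lambda_i$ the *clock*. A window of *duration* $\beta$ is a run of consecutive samples that ends as soon as the clock has advanced by $\beta$.

> **Algorithm 1: Subspace iteration with amplified updates**
>
> Set $r=\lfloor s/(d\ln^4d)\rfloor$, $\beta=1/\ln d$ and $\eta=1/d$. Draw $U\in\{\pm1\}^{d\times r}$ uniformly.
>
> 1. **Search.** For each of $\lceil\ln(d/r)/\beta\rceil$ windows $W$ of duration $\beta$:
>    - accumulate $Y=\sum_{i\in W}\theta_i(x_ix_i^\top-I_d)U$;
>    - amplify and apply: $U\leftarrow U+\eta Y$.
> 2. **Extract.** Over one window $W$ of duration $\ell$, accumulate $ZU$, where $Z=\eta\sum_{i\in W}\theta_i(x_ix_i^\top-I_d)$. Find a unit $u_0\in\operatorname{span}U$ that maximizes $\|Zu_0\|$. Set $u=Zu_0/\|Zu_0\|$.
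> 3. **Refine.** Over all remaining samples, accumulate $y=\eta\sum_i\kappa_i(x_ix_i^\top-I_d)u$. Output $y/\|y\|$.

The iterate is frozen within each window. This is the scheme of [9] in the limit where the inner step size vanishes and its product with the amplification factor stays at $\eta$.

To see why $\eta=1/d$, take a vector in the span that has a small squared overlap with $v$. One window multiplies that overlap by approximately

$$\frac{(1+\eta d\beta)^2}{1+(\eta d)^2\beta}.$$

The maximum is $1+\beta$, attained at $\eta=1/d$. Short windows therefore give growth $e^{\Lambda}$. The initial span has squared overlap about $r/d$, so the search ends at clock time about $L$.

## 3 Analysis and Main Result

**Assumption 1 (Schedule).** The strengths are fixed in advance, known to the algorithm, and lie in a fixed interval $[\theta_-,\theta_+]\subset(0,\infty)$. The stream consists of $T$ rounds of arbitrary lengths, and $\theta_i$ is constant within each round.

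**Assumption 2 (Memory).** The algorithm reads the samples once, in order. Between samples it keeps a state of $s$ bits, and its output is a function of the final state. Computation and read-only randomness are unrestricted.

Throughout, $c$ and $C$ are positive constants that depend only on $\theta_\pm$ and on the implied constant in $n=O(d\ln d)$, where that is assumed. They may change from line to line. Limits are taken as $d\to\infty$.

**Theorem 3.1.** *Let $v$ be uniform on the sphere, $d\ge C$ and $s\ge d$. Under Assumptions 1 and 2, every algorithm satisfies*

$$\mathbb E\langle\hat v,v\rangle^2\le C\,T\ln^5d\cdot\frac{s}{d^2}\,e^{\Lambda}.$$

*Proof Sketch.* We cut the stream into windows and track the information on $v$ in the states at window ends. At the start of a window, we couple $v$ with a uniform vector $g$ that is independent of the past. The cost of this coupling is proportional to the current information. An $s$-bit message about data with spike $g$ carries only $\tilde O(s/d)$ nats, even in Rényi divergence of order almost $1+1/\theta$. A triangle inequality at that order gives the exact growth rate. Details are in Appendix A.3.

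Let $\mathcal R$ be the infimum over algorithms of $\sup_v\mathbb E[1-\langle\hat v,v\rangle^2]$. Define the normalized Fisher information that arrives after clock time $\tau$:

$$F(\tau)=\frac1d\sum_{i:\,\Lambda_i>\tau}\frac{\theta_i^2}{1+\theta_i}.$$

**Theorem 3.2.** *Let $d\ln^{11}d\le s\le d^2$ and $n=O(d\ln d)$. Under Assumptions 1 and 2,*

$$\mathcal R\ \ge\ \frac{1-o(1)}{1+F(L-\ln T-6\ell)} .$$

*If also $\Lambda\ge L+7\ell$, then Algorithm 1 fits in $s$ bits and gives*

$$\mathcal R\ \le\ \frac{1+o(1)}{F(L+6\ell)} .$$

The proof is in Appendix A.4. The following corollaries keep the assumptions on $s$ and $n$.

**Corollary 3.3 (One client).** *Let $\theta_i\equiv\theta$ and $n^*=dL/\theta^2$.*

1. *If $n\le n^*-6d\ell/\theta^2$, then $\mathcal R\to1$.*
2. *If $n\ge n^*+7d\ell/\theta^2$, then $\mathcal R\to0$.*
3. *If $(n-n^*)/(d\ell)\to\infty$, then $\displaystyle \mathcal R=(1+o(1))\,\frac{(1+\theta)\,d}{\theta^2\,(n-n^*)}$.*

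**Corollary 3.4 (General schedules).** *If $(\Lambda-L)/(\ln T+\ell)\to\infty$, then $\mathcal R=(1+o(1))/F(L)$.*

## 4 Interpreting and Applying the Bounds

### 4.1 Discussion on $\Lambda$: Speed of the Search

The Fisher information of one sample is $\theta^2/(1+\theta)$ per coordinate, yet the clock advances by $\theta^2/d$. The extra factor $1+\theta$ has a specific source in the proof.

Using Rényi order $\alpha$ multiplies the Fisher rate by $\alpha/(\alpha-1)$, so a large $\alpha$ is desirable. However, the posterior of $v$ given a window has variance inflated by $1+\theta$ along the observed rows. This restricts us to $\alpha<1+1/\theta$. At that boundary $\alpha/(\alpha-1)=1+\theta$, and the bound meets the rate of Algorithm 1. A fixed smaller order would lose a constant factor in the threshold.

### 4.2 Discussion on $F$: Effect of the Client Order

The offline risk does not depend on the order of the samples. With limited memory it does.

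**Proposition 4.1.** *Among all orderings of the same rounds, nonincreasing order of strength maximizes $F(L)$, up to an additive $O(1/d)$.*

*Proof.* Let $\theta(\tau)$ be the strength at clock time $\tau$. Up to the contribution of one sample,
$$F(L)=\int_L^\Lambda\frac{d\tau}{1+\theta(\tau)}.$$
Reordering the rounds rearranges $\theta(\cdot)$ in a measure-preserving way. The integral is largest when the largest strengths occupy $[0,L]$. ∎

For example, let $L/\ell\to\infty$, and let two clients with strengths $4$ and $1$ each advance the clock by $L$. The minimax risk is asymptotically $2/L$ if the strong client goes first, and $5/L$ otherwise.

## 5 Discussions and Insights

**Value of Extra Memory.** With $s=d^{1+a}$ and fixed $a\in(0,1)$, the threshold is asymptotically $(1-a)\,d\ln d/\theta^2$. Raising the memory from nearly linear to $d^{3/2}$ halves it. With only $O(d)$ samples from one client, constant overlap requires $\Omega(d^2/\ln^5d)$ bits.

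**Optimality of Oja-Type Updates.** The search stage is a minibatch, block version of Oja's rule with step $\theta/d$. No algorithm with $d^{1+o(1)}$ bits improves its threshold by a constant factor.

**Communication.** The converse also covers one-way protocols in which each window has its own holder. That holder sees the entire window and all earlier messages, and publishes $s$ bits.

**Limitations.** The strengths are known and bounded above and below. The algorithm allows any interleaving of clients, but the converse loses $\ln T$ in clock time. The leading constant is therefore established when $\ln T+\ell=o(L)$. We do not settle it for clients that change at every sample, and we do not treat multiple passes.

## 6 Conclusion

We have located the sample threshold of memory-limited PCA up to an additive $O(d\ln\ln d)$ and found the exact leading term of the risk beyond it. An optimal algorithm spends $\ln(d^2/s)$ units of clock time finding the spike, and only the later samples contribute to its first-order accuracy. Accumulating and amplifying updates over windows achieves this.

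## Appendix A: Proofs

### A.1 Preliminaries

Let $\sigma$ be the uniform probability measure on $S^{d-1}$. Write $D$ for Kullback–Leibler divergence and $I(\cdot\,;\cdot)$ for mutual information. For $\alpha>1$ and distributions on a finite set, define
$$D_\alpha(\mathsf R\|\mathsf Q)=\frac1{\alpha-1}\ln\sum_j\mathsf R_j^\alpha \mathsf Q_j^{1-\alpha},\qquad \alpha'=\frac\alpha{\alpha-1}.$$

We use standard Gaussian tail bounds and Bernstein's inequality [24], together with the following facts.

**(P1) Donsker–Varadhan.** $\mathbb E_{\mathsf P}f\le D(\mathsf P\|\mathsf Q)+\ln\mathbb E_{\mathsf Q}e^f$.

**(P2) Weak triangle inequality.** $D(\mathsf P\|\mathsf Q)\le\alpha' D(\mathsf P\|\mathsf R)+D_\alpha(\mathsf R\|\mathsf Q)$. Indeed, by Jensen's inequality,
$$(\alpha-1)D(\mathsf P\|\mathsf Q)-\alpha D(\mathsf P\|\mathsf R)=\sum_j\mathsf P_j\ln\frac{\mathsf R_j^\alpha\mathsf Q_j^{1-\alpha}}{\mathsf P_j}\le(\alpha-1)D_\alpha(\mathsf R\|\mathsf Q).$$

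**(P3) Transport on the sphere [20].** For any law $\nu$ on $S^{d-1}$, there is a coupling of $v\sim\nu$ and $g\sim\sigma$ with $\mathbb E\|v-g\|^2\le 2D(\nu\|\sigma)/(d-2)$.

**(P4) Dimensional log-Sobolev inequality [21, §6.8].** For a smooth probability density $f>0$ with respect to $\sigma$,
$$\int f\ln f\,d\sigma\le\frac{d-1}2\ln\Big(1+\frac1{(d-1)(d-2)}\int\frac{\|\nabla f\|^2}f\,d\sigma\Big).$$

**(P5) Brascamp–Lieb [22].** If $y$ has density $e^{-V}$ on an open convex set and $\nabla^2V\succeq\lambda I$, then $\operatorname{Var}f(y)\le\lambda^{-1}\mathbb E\|\nabla f(y)\|^2$.

**(P6) Gaussian concentration [23].** For a standard Gaussian matrix $G$ and a set $\mathcal A$, we have $\mathbb E\exp(\operatorname{dist}(G,\mathcal A)^2/4)\le1/\Pr(G\in\mathcal A)$. Distance is measured in Frobenius norm.

**One window.** Consider $P\le\epsilon d$ samples of common strength $\theta$, written as the rows of a matrix $X$. Set
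$$\kappa=\frac\theta{1+\theta},\quad \delta=\frac1{\ln d},\quad \gamma=\frac{\delta}{2(1+2\theta_+)},\quad \epsilon=c_0\delta^2,\quad \chi=(1+2\sqrt\epsilon)^2+4\theta_+\epsilon .$$
The constant $c_0$ is small enough that $\chi+3\epsilon\le1+\gamma$. Choose $\alpha$ so that $\alpha'=(1+\delta)(1+\theta)$. Then $1+c\le\alpha\le C$ and

$$\alpha\kappa=\frac{(1+\delta)\theta}{(1+\delta)\theta+\delta}\le1-2\gamma. \tag{A.1}$$

Let $\mu_v$ be the law of $X$ and let $\mathcal G=\{X:\|X\|^2\le\chi d\}$. Under $\mu_v$, the matrix $XX^\top$ has the law of $GG^\top+\theta(Gv)(Gv)^\top$ for a standard Gaussian $G$. Gaussian tail bounds give
$$p:=\mu_v(\mathcal G)\ge1-2e^{-\epsilon d/2}.$$
By rotation invariance, $p$ does not depend on $v$. The same bound holds for $\Pr(G\in\mathcal G)$.

Write $\bar\mu_v=\mu_v(\cdot\mid\mathcal G)$ and $\bar\mu=\int\bar\mu_v\,\sigma(dv)$. Define
$$\sigma_X(dv)\ \propto\ \exp\big(\tfrac\kappa2\|Xv\|^2\big)\,\sigma(dv).$$
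By Bayes' rule, $\frac{d\bar\mu_v}{d\bar\mu}(X)=\frac{d\sigma_X}{d\sigma}(v)$ on $\mathcal G$. All lemmas below assume $d\ge C$.

### A.2 Lemmas

**Lemma A.1 (Nearby windows have close posteriors).** *For $X,X'\in\mathcal G$,*
$$\int\Big(\frac{d\sigma_X}{d\sigma_{X'}}\Big)^{\alpha}d\sigma_{X'}\le\exp\Big(\frac{C\ln^2d}{d}\,\|X-X'\|_F^2\Big).$$

*Proof.* Put $\Delta=\kappa(X^\top X-X'^\top X')$ and $A_\tau=\kappa X'^\top X'+\tau\Delta$. Define
$$\psi(\tau)=\ln\int e^{v^\top A_\tau v/2}\,\sigma(dv).$$
The logarithm of the left side of the lemma is
$$\psi(\alpha)-\alpha\psi(1)+(\alpha-1)\psi(0)=\tfrac12\alpha(\alpha-1)\psi''(\tau)$$
for some $\tau\in[0,\alpha]$. Here $\psi''(\tau)=\frac14\operatorname{Var}(v^\top\Delta v)$ under the measure proportional to $e^{v^\top A_\tau v/2}\sigma(dv)$.

Let $y$ be the projection of $v$ onto the span of the rows of $X$ and $X'$. This span has dimension $k\le2\epsilon d$. The density of $y$ on the unit ball is proportional to
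$$(1-\|y\|^2)^{(d-k-2)/2}\,e^{y^\top A_\tau y/2}.$$
For $\tau\in[0,\alpha]$ we have $A_\tau\preceq\alpha\kappa\chi d\,I$. By (A.1), the Hessian of the negative log-density is therefore at least
$$(d-k-2-\alpha\kappa\chi d)\,I\ \succeq\ (1-3\epsilon-\chi+2\gamma)\,d\,I\ \succeq\ \gamma d\,I .$$

The law of $y$ is symmetric, so (P5) applied to linear functions gives $\mathbb Eyy^\top\preceq I/(\gamma d)$. A second application gives
$$\operatorname{Var}(y^\top\Delta y)\le\frac4{\gamma d}\,\mathbb E\|\Delta y\|^2\le\frac{4\|\Delta\|_F^2}{\gamma^2d^2}.$$
Finally, $v^\top\Delta v=y^\top\Delta y$, $\|\Delta\|_F\le2\sqrt{\chi d}\,\|X-X'\|_F$ and $\gamma\ge c/\ln d$. ∎

**Lemma A.2 (A short message says little about a uniform spike).** *Let $m(X)$ take at most $2^s$ values, where $s\ge d$. Denote the law of $m(X)$ by a superscript $m$. Then*
$$\int D_\alpha(\bar\mu_g^m\,\|\,\bar\mu^m)\,\sigma(dg)\le C\,\frac sd\,\ln^2d .$$

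*Proof.* Fix a cell $E=\{m(X)=j\}$ with $q=\bar\mu(E)>0$, and let $f(g)=\bar\mu_g(E)/q$. We bound $\|f\|_{L^\alpha(\sigma)}$ by duality. Take $\phi\ge0$ with $\sigma(\phi^{\alpha'})=1$, where $\sigma(\cdot)$ denotes integration. Then

$$\sigma(\phi f)=\mathbb E_{\bar\mu}[\sigma_X(\phi)\mid E]. \tag{A.2}$$

Let $\mathcal A=\{X'\in\mathcal G:\sigma_{X'}(\phi^{\alpha'})\le4\}$. For a standard Gaussian $G$, the measure $\mathbb E\,\sigma_G$ is rotation invariant and hence equals $\sigma$. Markov's inequality gives
$$\Pr(G\in\mathcal A)\ge\tfrac34-2e^{-\epsilon d/2}\ge\tfrac12 .$$

Define $h(X)=\operatorname{dist}(X,\mathcal A)^2/(8(1+\theta_+))$. Apply Hölder's inequality and Lemma A.1, and take the infimum over $X'\in\mathcal A$. For $X\in\mathcal G$ this gives

$$\sigma_X(\phi)\le4e^{t\,h(X)},\qquad t=\frac{C\ln^2d}d. \tag{A.3}$$

For large $d$ we have $\alpha t\le1$.

Under $\mu_v$ we can write $X=G+\sqrt\theta\,zv^\top$, with $z\sim\mathcal N(0,I_P)$ independent of $G$. Hence
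$$h(X)\le\tfrac14\operatorname{dist}(G,\mathcal A)^2+\tfrac14\|z\|^2 .$$
By (P6), $\mathbb E_{\bar\mu}e^{h}\le2\cdot2^{P/2}/p\le e^d$. Combining this with (A.2), (A.3) and Jensen's inequality yields
$$\sigma(\phi f)\le4\big(\mathbb E_{\bar\mu}[e^h\mid E]\big)^t\le4(e^d/q)^t .$$
Thus $\|f\|_{L^\alpha(\sigma)}\le4(e^d/q)^t$.

Now sum over the cells, using concavity of $q\mapsto q^{1-\alpha t}$:
$$\int\sum_j\bar\mu_g^m(j)^\alpha\,q_j^{1-\alpha}\,\sigma(dg)\le4^\alpha e^{\alpha td}\sum_jq_j^{1-\alpha t}\le4^\alpha e^{\alpha td}\,2^{\alpha ts}.$$
Taking logarithms and applying Jensen's inequality proves the claim. ∎

**Lemma A.3 (Amplification in one window).** *Let $v\sim\nu$ for an arbitrary law $\nu$, let $X\sim\bar\mu_v$ given $v$, and let $m$ be as in Lemma A.2. Then*
$$I(v;m(X))\le(1+2\delta)\,\frac{P\theta^2}d\,D(\nu\|\sigma)+C\,\frac sd\,\ln^2d .$$

*Proof.* The Gaussian divergence formula gives
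$$D(\mu_v\|\mu_g)=\tfrac12P\theta\kappa\,(1-\langle v,g\rangle^2)\le\tfrac12P\theta\kappa\,\|v-g\|^2 .$$
Both measures assign probability $p$ to $\mathcal G$. The chain rule therefore gives $D(\bar\mu_v\|\bar\mu_g)\le D(\mu_v\|\mu_g)/p$.

Couple $v$ and $g$ as in (P3). By (P2) and data processing,
$$
\begin{aligned}
I(v;m(X))&\le\mathbb E\,D(\bar\mu_v^m\|\bar\mu^m)\\
&\le\alpha'\,\mathbb E\,D(\bar\mu_v\|\bar\mu_g)+\mathbb E\,D_\alpha(\bar\mu_g^m\|\bar\mu^m)\\
&\le\frac{\alpha'P\theta\kappa}{p\,(d-2)}\,D(\nu\|\sigma)+C\,\frac sd\ln^2d .
\end{aligned}
$$
The last step uses Lemma A.2, which applies because $g\sim\sigma$. To finish, note that $\alpha'\theta\kappa=(1+\delta)\theta^2$ and that $(1+\delta)\,d/(p(d-2))\le1+2\delta$ for large $d$. ∎

The last lemma is for the algorithm. Its window may contain different strengths.

**Lemma A.4 (Accumulated updates).** *Let $|W|=O(d\ln d)$ and $0\le w_i\le C/d$. Put*
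$$Z=\sum_{i\in W}w_i(x_ix_i^\top-I_d),\qquad a=\sum_{i\in W}w_i\theta_i .$$
*Let $u$ be a unit vector independent of the window, and let $\rho=\langle u,v\rangle^2$. The following hold with probability at least $1-d^{-10}$.*

1. *We have $Zu=a\langle u,v\rangle v+e+e_\perp$, where $e\in\operatorname{span}(u,v)$, $e_\perp$ is orthogonal to this span, and*
$$\|e\|\le\frac{C\ln d}{\sqrt d},\qquad \|e_\perp\|^2\le d\sum_{i\in W}w_i^2(1+\theta_i\rho)+\frac{C\ln^2d}{\sqrt d}.$$
2. *If $|W|\ge d$, then $\|Z-avv^\top\|\le C\sqrt{|W|/d}$.*

*Proof.* We have $\mathbb EZ=avv^\top$. The projection of $Zu$ onto $\operatorname{span}(u,v)$ is a sum of independent subexponential vectors of scale $O(1/d)$ in at most two dimensions. Bernstein's inequality bounds its deviation $e$.

Condition on the projections of the samples onto this span. Then $e_\perp$ is a centered Gaussian on the orthogonal complement, with variance $\varsigma=\sum_iw_i^2\langle x_i,u\rangle^2$ per coordinate. Here
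$$\mathbb E\varsigma=\sum_iw_i^2(1+\theta_i\rho)=O(\ln d/d).$$
Bernstein's inequality gives $\varsigma\le\mathbb E\varsigma+Cd^{-3/2}\ln d$. A chi-square tail bound gives $\|e_\perp\|^2\le\varsigma\,(d+C\sqrt{d\ln d})$. This proves part 1.

For part 2, apply Bernstein's inequality to $z^\top(Z-\mathbb EZ)z$ for each $z$ in a $1/4$-net of the sphere of size at most $9^d$. ∎

### A.3 Proof of Theorem 3.1

If $\Lambda>\ln d$, the bound exceeds one. So assume $\Lambda\le\ln d$, which implies $n\le Cd\ln d$. Fix the algorithm's randomness.

Split each round into windows of at most $\epsilon d$ samples. This can be done with
$$B\le T+n/\lfloor\epsilon d\rfloor\le CT\ln^3d$$
windows. Replace the law of each window by its truncated version $\bar\mu_v$. This changes the joint law by at most $2ne^{-\epsilon d/2}\le1/d$ in total variation.

Let $H_b$ be the list of states at the ends of the first $b$ windows. Put $J_b=I(v;H_b)$, so that $J_0=0$. Given $H_{b-1}$, the next state is an $s$-bit function of window $b$. The posterior $\nu$ of $v$ given $H_{b-1}$ satisfies $\mathbb E\,D(\nu\|\sigma)=J_{b-1}$.

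Let $\beta_b$ be the clock increment of window $b$. The chain rule and Lemma A.3 give
$$J_b\le\big(1+(1+2\delta)\beta_b\big)J_{b-1}+C\,\frac sd\ln^2d .$$
Unrolling, and using $\sum_b\beta_b=\Lambda$ and $\delta\Lambda\le1$, we obtain

$$J_B\le C\,T\ln^5d\cdot\frac sd\,e^{\Lambda}. \tag{A.4}$$

For a fixed unit vector $u$ and $v\sim\sigma$, the even moments of $\sqrt d\,\langle u,v\rangle$ are at most those of a standard Gaussian. Hence $\mathbb E\exp(d\langle u,v\rangle^2/4)\le\sqrt2$. Apply (P1) to the joint law of $(v,H_B)$ against the product of its marginals:
$$\mathbb E\langle\hat v,v\rangle^2\le\frac{4(J_B+1)}d .$$
Adding $1/d$ for the truncation and averaging over the algorithm's randomness proves the theorem. ∎

### A.4 Proof of Theorem 3.2

**Lower bound.** Take $v\sim\sigma$ and fix the algorithm's randomness. Let $\tau=L-\ln T-6\ell$ and $F=F(\tau)$. Apply the construction of Section A.3 to the possibly empty prefix with $\Lambda_i\le\tau$. By (A.4), its list of states $H$ satisfies $I(v;H)\le Cd/\ln d$.

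Let $X_>$ denote all later samples. Their Fisher information on the tangent space of the sphere is $dF$ times the identity. So the posterior density $f$ of $v$ given $X_>$ satisfies
$$\mathbb E\int\frac{\|\nabla f\|^2}f\,d\sigma=(d-1)\,dF .$$
By (P4) and Jensen's inequality,
$$I(v;X_>)\le\frac{d-1}2\ln\Big(1+\frac{dF}{d-2}\Big).$$
The output is a function of $(H,X_>)$, and these two are independent given $v$. Therefore $I(v;\hat v)\le I(v;H)+I(v;X_>)$.

For a fixed unit vector $u$, the variable $1-\langle u,v\rangle^2$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$. Thus
$$\mathbb E\,(1-\langle u,v\rangle^2)^{-(d-3)/2}=\frac{2}{\mathrm B(\frac{d-1}2,\frac12)}\le\sqrt d .$$
Let $R=\mathbb E[1-\langle\hat v,v\rangle^2]$. By (P1) and Jensen's inequality,
$$I(v;\hat v)\ge\frac{d-3}2\ln\frac1R-\frac12\ln d .$$

Since $F=O(\ln d)$, these bounds combine to give $\ln(1/R)\le\ln(1+F)+o(1)$. Removing the truncation changes $R$ by at most $1/d=o(1/(1+F))$. The bound is uniform over the algorithm's randomness, and the worst-case risk is at least the average risk.

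**Upper bound: memory.** Clip sample entries to $[-d,d]$. Round samples and weights to multiples of $2^{-\lceil20\log_2d\rceil}$, and round $u$ likewise after extraction. Except with probability $e^{-cd}$, this changes each window matrix by at most $d^{-10}$ in operator norm. The error terms of Lemma A.4 absorb this change.

All accumulations are then exact. Each of the $O(\ln^2d)$ windows adds $O(\ln d)$ bits per entry. The state therefore takes $O(rd\ln^3d)\le s$ bits. Also $r\ge\frac12\ln^7d$.

**Upper bound: search.** Fix $v$. Let $\rho_b$ be the squared norm of the projection of $v$ onto $\operatorname{span}U$ after $b$ windows. With probability $1-e^{-cr}$, the initial matrix satisfies $\|U^\top v\|^2\ge r/2$ and $\|U\|^2\le Cd$. Hence $\rho_0\ge cr/d$.

Let $u$ be the unit vector in the current span that is closest to $v$, and write $\rho=\rho_{b-1}$. The next span contains $u'=u+Zu$, where $w_i=\theta_i/d$ and $a=\beta+O(1/d)$.

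Suppose $\rho\ge c'r/d$ for a constant $c'>0$. Then $\|e\|/\sqrt\rho=O(\ln d/\sqrt r)=o(\beta^2)$. With $K=3+\theta_+$, Lemma A.4 gives
$$\langle u',v\rangle^2\ge(1-o(\beta^2))(1+\beta)^2\rho$$
and
$$\|u'\|^2\le1+(2\beta+\beta^2)\rho+\beta(1+\theta_+\rho)+o(\beta^2)\le(1+o(\beta^2))(1+\beta)(1+K\beta\rho).$$
Consequently, for large $d$,
$$\frac1{\rho_b}\le\frac{1+\beta^2}{1+\beta}\Big(\frac1{\rho_{b-1}}+K\beta\Big)\le\frac{1-\beta+2\beta^2}{\rho_{b-1}}+K\beta .$$
By induction,
$$\frac1{\rho_b}\le\frac{(1-\beta+2\beta^2)^b}{\rho_0}+2K .$$
This also maintains the hypothesis $\rho_b\ge c'r/d$. After $\lceil\ln(d/r)/\beta\rceil$ windows, the numerator is at most $e^2r/d$. The final span therefore has squared overlap at least a constant $c$.

**Upper bound: extraction.** Part 2 of Lemma A.4 gives $Z=avv^\top+N$, where $a=\ell+o(1)$ and $\|N\|\le C\sqrt\ell$. The maximizer $u_0$ satisfies $\|Zu_0\|\ge c\ell-C\sqrt\ell$. The component of $Zu_0$ orthogonal to $v$ has norm at most $C\sqrt\ell$. Hence $\langle u,v\rangle^2\ge1-C/\ell$.

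At this point the clock is at most $\ln(d/r)+\ell+2\le L+6\ell$.

**Upper bound: refinement.** Let $F'=\frac1d\sum\theta_i\kappa_i$, summed over the remaining samples. Then
$$F'\ge F(L+6\ell)\ge\frac{\ell}{1+\theta_+}\to\infty .$$
Apply Lemma A.4 with $w_i=\kappa_i/d$, so that $a=F'$. Because $\kappa_i^2(1+\theta_i)=\theta_i\kappa_i$, the component of $y$ orthogonal to $v$ has squared norm at most $F'+o(1)$. Also $|\langle y,v\rangle|\ge(1-o(1))F'$. The loss is thus at most $(1+o(1))/F'$.

All failure events together have probability $o(1/\ln d)$, while $F'=O(\ln d)$. The same bound therefore holds in expectation, uniformly in $v$. ∎

### A.5 Proof of Corollaries 3.3 and 3.4

The definition of $F$ gives
$$|F(\tau)-F(\tau')|\le|\tau-\tau'|+\frac{\theta_+^2}d,\qquad F(\tau)\ge\frac{\Lambda-\tau}{1+\theta_+}\quad(\tau\ge0).$$
Under the hypothesis of Corollary 3.4, both denominators in Theorem 3.2 are therefore $(1+o(1))F(L)$. This proves that corollary.

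For Corollary 3.3, take $T=1$. In case 1, $F(L-6\ell)=0$, so the lower bound tends to one. In case 2, $F(L+6\ell)\to\infty$, so the upper bound tends to zero. Case 3 is Corollary 3.4 with
$$F(L)=\frac{\theta^2(n-n^*)}{(1+\theta)d}+O(1/d).\qquad ∎$$
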